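# Multistage stochastic variational inequalities in $\mathcal L^p$: critical exponents and the exact dependence on the number of stages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multistage stochastic variational inequalities whose maps are $\mu$-strongly monotone and $L$-Lipschitz in each scenario are shown to be well posed in $\mathcal L^p$ for every $1\le p\le\infty$, on any probability space. The best Lipschitz constant of the solution map is determined up to factors independent of the number $N$ of stages. It has an explicit finite limit if $|1-2/p|<\mu/L$, is of order $N^{2/3}$ if $|1-2/p|=\mu/L$, and is of order $r^N$, with an explicit $r>1$, otherwise. For multistage convex programs the same holds with $2\sqrt{\mu L}/(L+\mu)$ in place of $\mu/L$. As a consequence, a projection method and an ADMM converge linearly in every $\mathcal L^p$, and hence uniformly over the scenarios when the data are bounded. The lower bounds are realized by linear problems with $N$ scenarios.

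## 1. Introduction

Many optimization and equilibrium problems under uncertainty are decided in stages, and each decision may use only what has been observed so far. Rockafellar and Wets [18] introduced multistage stochastic variational inequalities as a common model for these problems.

Much of the theory assumes finitely many scenarios. This is the setting of the progressive hedging algorithm (PHA) of Rockafellar and Sun [16], of its recent variants [3, 22], and of the solvability results in [8]. General distributions were considered for two stages in [6].

You and Zhang [21] posed the multistage problem on the space $\mathcal L^2$ of a general probability space and proved weak convergence of a prediction-correction ADMM. They were motivated by discretized stochastic control problems, in which the number $N$ of stages is large. A strongly convergent algorithm, again in $\mathcal L^2$, was given in [5]. The last section of [21] asks for a theory on $\mathcal L^p$, $1\le p\le\infty$, and suggests that new phenomena may occur.

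There are good reasons to leave $\mathcal L^2$. A mean-square estimate says little about the decisions in a rare scenario, the classical duality theory [17] is set in $\mathcal L^\infty$, and heavy-tailed data need not have a second moment. Even on a finite tree, an estimate obtained by equivalence of norms degenerates with the smallest scenario probability.

We answer this question for the stagewise constraints of [21] and for maps that are $\mu$-strongly monotone and $L$-Lipschitz in each scenario, with $\mu<L$. The problem is well posed for every $p$. The best Lipschitz constant $\Lambda_N$ of its solution map in $\mathcal L^p$ satisfies

$$
\Lambda_N\asymp
\begin{cases}
1, & |1-2/p|<\mu/L,\\
N^{2/3}, & |1-2/p|=\mu/L,\\
r^N, & |1-2/p|>\mu/L.
\end{cases}
$$

We compute the limit in the first case and the number $r>1$ in the third. For example, if $L=2\mu$, estimates independent of $N$ hold exactly for $4/3<p<4$, while in $\mathcal L^\infty$ the constant is of order $2^N$. We obtain the same trichotomy, with a different threshold, for multistage convex programs. None of the constants depends on the dimensions or on the probabilities.

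The closest earlier results come from analysis. For the identity map without constraints, boundedness uniformly in $N$ for $1<p<\infty$ is Stein's inequality [20]. Combined with interpolation and Gröger's contraction argument [11], it treats unconstrained problems for $p$ near $2$. This is the analogue of Meyers' estimate for elliptic equations [14], whose sharp form in the plane rests on Astala's theorem [1]. The quantity $|1-2/p|$ also governs $L^p$-dissipativity and $p$-ellipticity [7, 4]. To our knowledge, neither the threshold nor the growth of $\Lambda_N$ was known for multistage problems.

The difficulty is that the natural test vector $|u|^{p-2}u$ depends on the future. Replacing $|u|$ by a running norm is a classical device in martingale theory [10]. We modify it so that the running norm of the test vector is updated through a Möbius transformation. This controls the angle between the test vector and $u$, at a cost per stage which our examples show to be exact. The examples use a one-jump filtration, familiar from the sharpness of Doob's inequality [9].

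Section 2 contains the model and two elementary lemmas. Section 3 states the main theorems and proves well-posedness, the upper bounds and the convergence of two algorithms. Section 4 proves the lower bounds, and Section 5 comments on the scope of the results. One lemma is proved in the Appendix.

## 2. Preliminaries

### 2.1. Notation

Let $(\Omega,\mathscr F,P)$ be a complete probability space with sub-$\sigma$-fields $\mathscr F_0\subset\dots\subset\mathscr F_{N-1}$, and write $\mathbb E_i=\mathbb E[\,\cdot\,|\mathscr F_i]$. Vectors of $R^n=R^{n_0}\times\dots\times R^{n_{N-1}}$ are written $x=(x_0,\dots,x_{N-1})$, and $|x|$ is the Euclidean norm. The norm of $\mathcal L^p=\mathcal L^p(\Omega,\mathscr F,R^n)$ is $\|x\|_p=(\mathbb E|x|^p)^{1/p}$, with the usual change for $p=\infty$.

Let $C_i:\Omega\rightsquigarrow R^{n_i}$ be $\mathscr F_i$-measurable with nonempty closed convex values. Set

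$$
\mathcal N=\{x\in\mathcal L^1\mid x_i\text{ is }\mathscr F_i\text{-measurable for all }i\},\qquad
\mathcal C=\{x\in\mathcal L^1\mid x_i\in C_i\text{ a.s. for all }i\}.
$$

For $z\in\mathcal L^1$, define $\Pi(z)_i=\Pi_{C_i}(\mathbb E_iz_i)$, where $\Pi_{C_i}$ is the pointwise metric projection. This component is $\mathscr F_i$-measurable [2, Chapter 8]. Metric projections are firmly nonexpansive, so $u=\Pi(z)-\Pi(z')$ satisfies

$$
\langle u_i-\mathbb E_i(z_i-z_i'),\,u_i\rangle\le0\quad\text{a.s. for all }i.\tag{2.1}
$$

In particular, $\|u\|_2\le\|z-z'\|_2$ and $\|u\|_p\le N\|z-z'\|_p$.

### 2.2. Multistage stochastic variational inequalities on $\mathcal L^p$

Fix $0<\mu<L$ and $p\in[1,\infty]$. Let $F:R^n\times\Omega\to R^n$ be $\mathscr F$-measurable in $\omega$. For a random vector $x$, write $F(x)(\omega)=F(x(\omega),\omega)$. We assume the following.

**(A1)** Almost surely, for all $x,y\in R^n$,
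$$
\langle F(x,\omega)-F(y,\omega),x-y\rangle\ge\mu|x-y|^2,\qquad |F(x,\omega)-F(y,\omega)|\le L|x-y|.
$$

**(A2)** $F(0)\in\mathcal L^p$ and $\mathcal C\cap\mathcal N\cap\mathcal L^p\ne\emptyset$.

We call this the *general case*. In the *gradient case* we also assume that $F(\cdot,\omega)$ is a.s. a gradient, as it is for multistage convex programs. The two cases are treated together.

**Definition 2.1.** A solution of $\mathrm{MSVI}(F,\mathcal C\cap\mathcal N)$ is an $x\in\mathcal C\cap\mathcal N$ such that

$$
-\mathbb E_iF_i(x)\in N_{C_i}(x_i)\quad\text{a.s.},\qquad i=0,\dots,N-1,\tag{2.2}
$$

where $N_{C_i}$ is the normal cone.

For $p=2$ and $x\in\mathcal L^2$, this is the condition $-F(x)\in N_{\mathcal C\cap\mathcal N}(x)$ of [21]; see the proof of Theorem 2.1 there. For any $\eta>0$, (2.2) is equivalent to $x=\Pi(x-\eta F(x))$.

We write $A\lesssim B$ if $A\le KB$ with $K$ depending only on $p,\mu,L$. We write $A\asymp B$ if $A\lesssim B\lesssim A$.

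### 2.3. Two elementary lemmas

A pair $(u,v)$ of vectors is called *admissible* if

$$
\begin{aligned}
&\langle v,u\rangle\ge\mu|u|^2\ \text{ and }\ |v|\le L|u| &&\text{(general case)},\\
&\big|v-\tfrac{L+\mu}2u\big|\le\tfrac{L-\mu}2|u| &&\text{(gradient case)}.
\end{aligned}
$$

The second condition is equivalent to

$$
(L+\mu)\langle v,u\rangle\ge\mu L|u|^2+|v|^2.\tag{2.3}
$$

The pairs $(x-y,F(x,\omega)-F(y,\omega))$ are admissible. In the gradient case, this is the standard inequality (2.3) for smooth strongly convex functions [15, Theorem 2.1.12]. Define $\gamma$, $\beta$ and the function $d$ on $[0,1]$ as follows.

| | $\gamma$ | $\beta$ | $d(t)$ |
|---|---|---|---|
| general case | $\mu/L$ | $L$ | $\mu\sqrt{1-t^2}-t\sqrt{L^2-\mu^2}$ |
| gradient case | $2\sqrt{\mu L}/(L+\mu)$ | $\sqrt{\mu L}$ | $\frac{L+\mu}2\sqrt{1-t^2}-\frac{L-\mu}2$ |

In both cases $0<\gamma<1$ and $d(\gamma)=0$. For $0\le t\le\gamma$,

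$$
\frac{d(t)}\mu\ \ge\ \sqrt{1-t^2}-\sqrt{1-\gamma^2}\ \ge\ \frac{\gamma(\gamma-t)}2.\tag{2.4}
$$

The first lemma consists of planar geometry of the kind used in [19]. Its proof is in the Appendix.

**Lemma 2.1.**

i) If $(u,v)$ is admissible, $t\in[0,1]$ and $\langle\phi,u\rangle\ge\sqrt{1-t^2}\,|\phi||u|$, then $\langle\phi,v\rangle\ge d(t)|\phi||u|$.

ii) If $(u,v)$ is admissible, then
$$
|u-\gamma v/\beta|^2\le(1-\gamma^2)|u|^2,\qquad |u-v/\beta|^2\le\tfrac{1-\gamma}{1+\gamma}|u+v/\beta|^2.
$$

iii) If $|w|\le|u|$ and $\langle w,u\rangle\ge\gamma|u|^2$, then $(u,\beta w)$ is admissible.

iv) For each $t\in[0,\gamma)$ there is a number $\beta_t$ with the following property. For any unit vectors $u,w$ with $\langle u,w\rangle=t$, some admissible pair $(u,v)$ satisfies $|v-\beta_tw|=d(t)$.

v) If $(u,v)$ is admissible, then $v=Mu$ for a matrix $M$ such that $x\mapsto Mx$ satisfies (A1). In the gradient case, $M$ can be chosen symmetric.

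Next put $\alpha=|1-2/p|$ and $m_t(z)=(z+t)/(1+tz)$ for $|t|<1$. The map $m_t$ is an increasing bijection of $[-1,1]$ with inverse $m_{-t}$. For $0\le t<1$, define

$$
\psi_t(z)=z^{(1-\alpha)/2}\,m_t(z)^{-(1+\alpha)/2},\qquad r(t)=\sup_{0<z\le1}\psi_t(z).
$$

**Lemma 2.2.**

i) $r(t)=1$ if $t\ge\alpha$, and $r(t)>1$ if $t<\alpha$. If $\alpha=1$ and $t>0$, then $r(t)=1/t$.

ii) If $0<t<\alpha<1$, the supremum is attained at $z=e^{-\delta_*}$, where
$$
\cosh\delta_*=1+\frac{(\alpha-t)(1+t)}{t(1-\alpha)},\qquad\text{and}\qquad \log r(t)\le\frac{2(\alpha-t)^{3/2}}{\sqrt{t(1-\alpha)}}.
$$

iii) If $\alpha<1$ and $0<\delta\le1$, then $e^{-\delta^3}\le\psi_\alpha(e^{-\delta})\le1$.

iv) If $0<t\le\gamma$, then $r(t)\le(\gamma/t)\,r(\gamma)$.

*Proof.* We have $\psi_t(1)=1$ and

$$
\frac{d}{d\delta}\log\psi_t(e^{-\delta})=\frac{(\alpha-t)(1+t)-t(1-\alpha)(\cosh\delta-1)}{1+t^2+2t\cosh\delta}.
$$

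This gives the first sentence of i) and the maximizer in ii). For $\alpha=1$ we have $\psi_t=1/m_t$, whose supremum is $1/t$.

In ii), the derivative is at most $\alpha-t$, and $\delta_*^2\le2(\cosh\delta_*-1)$. For $t=\alpha$ and $\delta\le1$, the derivative lies in $[-\delta^2,0]$, which gives iii). Finally, $m_\gamma(z)/m_t(z)\le(z+\gamma)/(z+t)\le\gamma/t$, which gives iv). ∎

## 3. Well-posedness and convergence analysis

**Theorem 3.1.** Assume (A1)–(A2). Then $\mathrm{MSVI}(F,\mathcal C\cap\mathcal N)$ has exactly one solution $x^*$, and $x^*\in\mathcal L^p$.

For $b\in\mathcal L^p$, let $x(b)$ be the solution with $F+b$ in place of $F$. Let $\Lambda_N$ be the least constant such that

$$
\|x(b)-x(b')\|_p\le\Lambda_N\|b-b'\|_p
$$

for all $b,b'\in\mathcal L^p$ and all $N$-stage problems in the case under consideration. Thus $p,\mu,L$ are fixed, while the probability space, the filtration, the dimensions, the sets $C_i$ and the map $F$ vary. The following is the main result.

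**Theorem 3.2.** Let $1\le p\le\infty$ and $\alpha=|1-2/p|$. In both the general and the gradient case, the following assertions hold.

i) If $\alpha<\gamma$, then $\Lambda_N\le1/d(\alpha)$ for all $N$, and $\Lambda_N\to1/d(\alpha)$ as $N\to\infty$.

ii) If $\alpha=\gamma$, then $\Lambda_N\asymp N^{2/3}$.

iii) If $\alpha>\gamma$, then $\Lambda_N\asymp r^N$, where
$$
r=r(\gamma)=\sup_{0<z\le1}z^{(1-\alpha)/2}\Big(\frac{1+\gamma z}{z+\gamma}\Big)^{(1+\alpha)/2}>1.
$$
In particular, $\Lambda_N\asymp\gamma^{-N}$ for $p=1$ and $p=\infty$.

**Remark 3.1.** The critical exponents are $2/(1\pm\gamma)$. They equal $2L/(L\pm\mu)$ in the general case and $2(L+\mu)/(\sqrt L\pm\sqrt\mu)^2$ for convex programs.

The theorem also covers nonlinear perturbations. If $x'$ solves the problem with another map $F'$ and $b=F'(x')-F(x')\in\mathcal L^p$, then $x'=x(b)$. Hence $\|x'-x^*\|_p\le\Lambda_N\|b\|_p$.

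The upper bounds are proved in this section and the lower bounds in Section 4.

### 3.1. A nonanticipative test vector

Let $p<\infty$ and $u\in R^n\setminus\{0\}$. Put $S_i=|(u_0,\dots,u_i)|$ and $S_{-1}=0$, and let $i_0$ be the first index with $u_{i_0}\ne0$. Given parameters $t_i\in[0,1)$, define for $i>i_0$

$$
\rho_i=\frac{S_{i-1}}{S_i},\qquad
\sigma_i=\begin{cases}\min\{\rho_i^{p-1},\,m_{t_i}(\rho_i)\},&p\le2,\\ \max\{\rho_i^{p-1},\,m_{-t_i}(\rho_i)\},&p>2,\end{cases}
\qquad \pi_i=\rho_i\sigma_i .
$$

These numbers lie in $(0,1]$, and $\sigma_i=1$ if $u_i=0$. Set

$$
\Phi_i=0\ \ (i<i_0),\qquad \Phi_{i_0}=S_{i_0}^{p-1},\qquad \Phi_i=\Phi_{i-1}/\sigma_i\ \ (i>i_0).
$$

The test vector $\phi$ has components

$$
\phi_i=\sqrt{\Phi_i^2-\Phi_{i-1}^2}\ \frac{u_i}{|u_i|},
$$

with $\phi_i=0$ when $u_i=0$. Thus $|(\phi_0,\dots,\phi_i)|=\Phi_i$. For $i\ge i_0$, put

$$
c_i=\frac{\sum_{j\le i}\langle\phi_j,u_j\rangle}{\Phi_iS_i},\qquad
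W_i=\frac{\Phi_i}{S_i^{p-1}},\qquad
Z_i=\begin{cases}W_i^{1/p},&p\le2,\\ W_i^{-1/p},&p>2.\end{cases}
$$

The number $c_i$ is the cosine of the angle between $\phi$ and $u$ up to stage $i$. The number $Z_i$ measures how far $\Phi_i$ has moved from $S_i^{p-1}$.

**Lemma 3.1.** We have $c_{i_0}=Z_{i_0}=1$. For $i>i_0$,

$$
c_i\ge\pi_ic_{i-1}+(1-\pi_i)\sqrt{1-t_i^2},\tag{3.1}
$$

$$
1\le Z_i/Z_{i-1}\le\min\{r(t_i),\,1/\pi_i\}.\tag{3.2}
$$

*Proof.* The values at $i_0$ are immediate. For $i>i_0$, the definitions give

$$
c_i=\pi_ic_{i-1}+\sqrt{(1-\rho_i^2)(1-\sigma_i^2)}.
$$

Since $m_{-t_i}(\rho_i)\le\sigma_i\le m_{t_i}(\rho_i)$, we have $|\sigma_i-\rho_i|\le t_i(1-\pi_i)$. Therefore

$$
(1-\rho_i^2)(1-\sigma_i^2)=(1-\pi_i)^2-(\sigma_i-\rho_i)^2\ge(1-\pi_i)^2(1-t_i^2),
$$

which proves (3.1).

Next, $W_i/W_{i-1}=\rho_i^{p-1}/\sigma_i$. Hence $Z_i\ge Z_{i-1}$, with equality if $\sigma_i=\rho_i^{p-1}$. Suppose $\sigma_i\ne\rho_i^{p-1}$. If $p\le2$, then $1/p=(1+\alpha)/2$ and $\sigma_i=m_{t_i}(\rho_i)$, so

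$$
Z_i/Z_{i-1}=\psi_{t_i}(\rho_i)\le1/\sigma_i.
$$

If $p>2$, then $1/p=(1-\alpha)/2$ and $\rho_i=m_{t_i}(\sigma_i)$, so

$$
Z_i/Z_{i-1}=\psi_{t_i}(\sigma_i)\le1/\rho_i.
$$

This proves (3.2). ∎

We write $W=W_{N-1}$ and $Z=Z_{N-1}$. For $u=0$, we set $\phi=0$ and $W=Z=1$.

### 3.2. The upper bounds

Call $(u,v,b)$ an *admissible triple* if $u\in\mathcal N$, $v,b\in\mathcal L^1$, the pair $(u(\omega),v(\omega))$ is a.s. admissible, and

$$
\langle\mathbb E_i(v_i+b_i),u_i\rangle\le0\quad\text{a.s. for all }i.\tag{3.3}
$$

If $x$ and $x'$ solve the problems with maps $F+b$ and $F+b'$, monotonicity of the normal cones shows that

$$
(x-x',\ F(x)-F(x'),\ b-b')\quad\text{is an admissible triple.}\tag{3.4}
$$

Once Theorem 3.1 is proved, the next proposition therefore gives the upper bounds in Theorem 3.2.

**Proposition 3.1.** Let $(u,v,b)$ be an admissible triple with $u\in\mathcal L^{\min\{p,2\}}$ and $b\in\mathcal L^p$. Then $\|u\|_p\le\Gamma_N\|b\|_p$, where

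$$
\Gamma_N=1/d(\alpha)\ \text{ if }\alpha<\gamma,\qquad
\Gamma_N\lesssim N^{2/3}\ \text{ if }\alpha=\gamma,\qquad
\Gamma_N\lesssim r(\gamma)^N\ \text{ if }\alpha>\gamma.
$$

*Proof.* We proceed in four steps.

**Step 1: Integrability, and the case $p=\infty$.** Let $p>2$, so that $u,v,b\in\mathcal L^2$. Fix $i$, and put

$$
a=S_{i-1},\qquad \bar u=(0,\dots,0,u_i,\dots,u_{N-1}),\qquad y=|\bar u|.
$$

Lemma 2.1 i), with $\phi=\bar u$ and $t=a/|u|$, gives $\langle v,\bar u\rangle\ge yf_a(y)$; this is trivial when $u=0$. Here

$$
f_a(y)=\mu y-a\sqrt{L^2-\mu^2}\qquad\text{or}\qquad f_a(y)=\tfrac{L+\mu}2y-\tfrac{L-\mu}2\sqrt{a^2+y^2}
$$

in the general and the gradient case, respectively. In both cases $f_a(y)-\mu y$ is nondecreasing in $y$ and at least $-La$. Also, $f_a$ vanishes at $a\sqrt{1-\gamma^2}/\gamma$.

Summing (3.3) over the stages $i,\dots,N-1$ and conditioning on $\mathscr F_i$, we get

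$$
\mathbb E_i[yf_a(y)]\le\mathbb E_i[y|b|].\tag{3.5}
$$

By the conditional Cauchy–Schwarz inequality,

$$
\mu|u_i|\le\mu(\mathbb E_iy^2)^{1/2}\le La+(\mathbb E_i|b|^2)^{1/2}.
$$

Jensen's inequality and induction on $i$ show that $u\in\mathcal L^p$.

Now let $p=\infty$. Since $f_a(y)\ge f_a(|u_i|)$, (3.5) gives $f_a(|u_i|)\le\|b\|_\infty$ on $\{u_i\ne0\}$. Hence

$$
|u_i|\le a\sqrt{1-\gamma^2}/\gamma+\|b\|_\infty/\mu,\qquad\text{and so}\qquad S_i\le S_{i-1}/\gamma+\|b\|_\infty/\mu.
$$

Thus $\|u\|_\infty\le\mu^{-1}\sum_{j=0}^{N-1}\gamma^{-j}\,\|b\|_\infty$, as required. From now on $p<\infty$ and $u,v\in\mathcal L^p$.

**Step 2: A weighted inequality.** Apply the construction of Section 3.1 to $u(\omega)$. In the choices made below, $t_i$ is a Borel function of $u_0,\dots,u_{i-1}$, and $r(t_i)$ is bounded. Consequently $\phi_i$ is an $\mathscr F_i$-measurable nonnegative multiple of $u_i$, the weights $W$ and $1/W$ are bounded, and $\phi\in\mathcal L^{p/(p-1)}$. By (3.3), $\mathbb E\langle\phi,v+b\rangle\le0$.

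Suppose that $\langle\phi,v\rangle\ge D|\phi||u|$, where $D$ is a positive random variable with $D$ and $1/D$ bounded. Hölder's inequality gives

$$
\mathbb E[DW|u|^p]\le\mathbb E[W|u|^{p-1}|b|]\le\big(\mathbb E[DW|u|^p]\big)^{1-1/p}\big(\mathbb E[D^{1-p}W|b|^p]\big)^{1/p}.
$$

Therefore

$$
\mathbb E[DW|u|^p]\le\mathbb E[D^{1-p}W|b|^p].\tag{3.6}
$$

**Step 3: The case $\alpha\le\gamma$.** Take all $t_i$ equal to a number $t\in[0,\gamma)$ with $r(t)<\infty$. By (3.1), $c_{N-1}\ge\sqrt{1-t^2}$, so Lemma 2.1 i) allows $D=d(t)$. By (3.2), $\sup W/\inf W\le r(t)^{p(N-1)}$. Thus

$$
\|u\|_p\le\frac{r(t)^{N-1}}{d(t)}\,\|b\|_p.
$$

If $\alpha<\gamma$, choose $t=\alpha$, for which $r(t)=1$.

If $\alpha=\gamma$, choose $t=\gamma(1-\frac12N^{-2/3})$. Lemma 2.2 ii) gives $N\log r(t)\lesssim1$, and (2.4) gives $d(t)\ge\mu\gamma^2N^{-2/3}/4$.

**Step 4: The case $\alpha>\gamma$.** Write $r=r(\gamma)>1$. To avoid losing a power of $N$, we let $t_i$ depend on the past:

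$$
t_i=\frac\gamma{1+\varepsilon_i},\qquad \varepsilon_i=Z_{i-1}^{-1}+r^{i-N}\in(0,2].
$$

By (3.2) and Lemma 2.2 iv), $g_i:=Z_i/Z_{i-1}\le r(1+\varepsilon_i)\le3r$. Hence

$$
r^{-i}Z_i\le(1+r^{i-N})\,r^{-(i-1)}Z_{i-1}+r^{1-i}.
$$

Iterating, we obtain

$$
1\le Z_i\le K_1r^i,\qquad K_1=\Big(1+\sum_{j\ge0}r^{-j}\Big)\prod_{j\ge1}(1+r^{-j}).\tag{3.7}
$$

Let $q(z)=z^{-1}+zr^{-N}$ and $\kappa=\gamma^2/(36rK_1)$. We claim that

$$
c_i-\sqrt{1-\gamma^2}\ge\kappa\,q(Z_i),\qquad i\ge i_0.\tag{3.8}
$$

At $i=i_0$, the left side is at least $\gamma^2/2$ and the right side is at most $2\kappa$. For $i>i_0$, (3.7) gives $q(Z_{i-1})\le K_1\varepsilon_i$. By (2.4),

$$
\sqrt{1-t_i^2}-\sqrt{1-\gamma^2}\ge\gamma^2\varepsilon_i/6\ge6r\kappa\,q(Z_{i-1}).
$$

Thus (3.1) and the induction hypothesis yield

$$
c_i-\sqrt{1-\gamma^2}\ge\kappa\,q(Z_{i-1})\big(\pi_i+6r(1-\pi_i)\big).
$$

Since $g_i\pi_i\le1$, we have $g_i-\pi_i\le g_i(1-\pi_i^2)\le6r(1-\pi_i)$. Moreover $q(Z_i)\le g_i\,q(Z_{i-1})$. This proves (3.8).

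By (3.8), Lemma 2.1 i) and (2.4), we may take $D=\mu\kappa\,q(Z)$ in (3.6). If $p\le2$, then $W=Z^p$, and

$$
q(Z)W\ge1,\qquad q(Z)^{1-p}W\le Zr^{N(p-1)}\le K_1r^{Np}.
$$

If $p>2$, then $W=Z^{-p}$, and

$$
q(Z)W\ge Z^{1-p}r^{-N}\ge K_1^{1-p}r^{-Np},\qquad q(Z)^{1-p}W\le1.
$$

In both cases (3.6) gives $\|u\|_p\le K_1(\mu\kappa)^{-1}r^N\|b\|_p$. ∎

*Proof of Theorem 3.1.* Uniqueness follows from (3.4) and Proposition 3.1 with exponent $1$.

For existence, translate by an element of $\mathcal C\cap\mathcal N\cap\mathcal L^p$, so that $0\in C_i$ a.s. Write $F=F^0+b$ with $b=F(0)\in\mathcal L^p$. The problem with map $F^0$ has the solution $0$.

Suppose first that $b\in\mathcal L^2$. By Lemma 2.1 ii), $x\mapsto\Pi(x-\gamma F(x)/\beta)$ is a contraction of $\mathcal L^2$, and its fixed point is a solution. If $p\ge2$, Proposition 3.1, applied to this solution and $0$, shows that it belongs to $\mathcal L^p$.

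If $p<2$, let $x^k\in\mathcal L^2$ solve the problem with map $F^0+b\chi_{\{|b|\le k\}}$, where $\chi$ denotes a characteristic function. By (3.4) and Proposition 3.1, $\{x^k\}$ is a Cauchy sequence in $\mathcal L^p$. Since $\Pi$ and $F^0$ are Lipschitz on $\mathcal L^p$, its limit satisfies $x=\Pi(x-F(x))$. ∎

### 3.3. Convergence of two algorithms in $\mathcal L^p$

**Algorithm 3.1 (projection method).** Given $x^0\in\mathcal L^p$, set

$$
x^{k+1}=\Pi\big(x^k-\gamma F(x^k)/\beta\big).
$$

**Algorithm 3.2 (ADMM).** Given $x^0,w^0\in\mathcal L^p$, solve the first equation below scenario by scenario, and then update:

$$
\begin{cases}
F(\hat x^k)+w^k+\beta(\hat x^k-x^k)=0,\\
x^{k+1}=\Pi(\hat x^k+w^k/\beta),\\
w^{k+1}=w^k+\beta(\hat x^k-x^{k+1}).
\end{cases}
$$

If $C_i=R^{n_i}$ and $\mathbb E_iw_i^0=0$ for all $i$, Algorithm 3.2 is the PHA. Linear convergence of both methods in $\mathcal L^2$ is classical; see [13] for the second.

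To pass to $\mathcal L^p$, we use the fact that Proposition 3.1 does not depend on the dimensions, and apply it to the whole sequence of iterates at once. Exponential weighting of iterates is a standard device [12].

**Theorem 3.3.** Assume (A1)–(A2). Let $\Delta=|x^0-x^*|$ for Algorithm 3.1, and $\Delta=|x^0-x^*|+|w^0+F(x^*)|/\beta$ for Algorithm 3.2. There are $\lambda\in(0,1)$ and $K\ge1$, depending only on $p$ and $\gamma$, such that

$$
\|x^k-x^*\|_p\le
\begin{cases}K\lambda^k\|\Delta\|_p,&\alpha<\gamma,\\ K^N\lambda^k\|\Delta\|_p,&\alpha\ge\gamma.\end{cases}
$$

In particular, for $p=\infty$, $O(N+\log(1/\varepsilon))$ iterations give an error of at most $\varepsilon\|\Delta\|_\infty$ in almost every scenario.

*Proof.* Fix $J\ge1$ and $\lambda<1$ close to $1$. Put $u^k=x^k-x^*$ and $U=(\lambda^{-k}u^k)_{k=1}^J$. Regard $U$ as a nonanticipative vector whose stage $i$ component is $(\lambda^{-k}u_i^k)_{k=1}^J$.

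*Algorithm 3.1.* Put $a^k=u^k-\gamma(F(x^k)-F(x^*))/\beta$, and define

$$
V=U-(0,\lambda^{-2}a^1,\dots,\lambda^{-J}a^{J-1}),\qquad B=(-\lambda^{-1}a^0,0,\dots,0).
$$

By (2.1), $(U,V,B)$ satisfies (3.3). By Lemma 2.1 ii), $|V-U|\le s|U|$ and $|B|\le\Delta$, where $s=\sqrt{1-\gamma^2}/\lambda<1$. The triple is therefore admissible for the gradient case with constants $\mu'=1-s$ and $L'=1+s$. The corresponding threshold is $\gamma'=\sqrt{1-s^2}$.

*Algorithm 3.2.* Put

$$
v^k=-\frac{w^k+F(x^*)}\beta,\qquad \hat u^k=\hat x^k-x^*,\qquad f^k=\frac{F(\hat x^k)-F(x^*)}\beta.
$$

For $k\ge1$ we have $x^k=\Pi(x^k+w^k/\beta)$, while $x^*=\Pi(x^*-F(x^*)/\beta)$. Hence (2.1) gives $\langle\mathbb E_iv_i^k,u_i^k\rangle\le0$. The iteration reads

$$
\hat u^k+f^k=u^k+v^k,\qquad u^{k+1}-v^{k+1}=\tfrac12(u^k-v^k)+\tfrac12(\hat u^k-f^k).
$$

With $\vartheta=\sqrt{(1-\gamma)/(1+\gamma)}$, Lemma 2.1 ii) gives

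$$
|u^{k+1}-v^{k+1}|\le\tfrac12|u^k-v^k|+\tfrac\vartheta2|u^k+v^k|.
$$

Let $\tilde V=(\lambda^{-k}v^k)_{k=1}^J$. Since $|u^1-v^1|\le\Delta$, the triangle inequality yields

$$
(2\lambda-1)|U-\tilde V|\le\vartheta|U+\tilde V|+2\Delta.
$$

Take $2\lambda-1>\vartheta$. Let $V$ be the point on the segment from $\tilde V$ to $U$ whose distance from $\tilde V$ is

$$
\min\Big\{|U-\tilde V|,\ \frac{2\Delta}{2\lambda-1-\vartheta}\Big\},
$$

and put $B=\tilde V-V$. Then $|U-V|\le s|U+V|$, where $s=\vartheta/(2\lambda-1)<1$. This is (2.3) with $\mu'=(1-s)/(1+s)$ and $L'=1/\mu'$. So $(U,V,B)$ is admissible for the gradient case, with threshold $\gamma'=(1-s^2)/(1+s^2)$.

*Conclusion.* For both algorithms the iterates belong to $\mathcal L^p$, by induction, and $\gamma'\to\gamma$ as $\lambda\uparrow1$. If $\alpha<\gamma$, fix $\lambda$ so that $\alpha<\gamma'$. Otherwise fix any $\lambda$ allowed above. Proposition 3.1, with the constants $\mu',L'$, gives

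$$
\lambda^{-J}\|u^J\|_p\le\|U\|_p\le\Gamma_N'\|B\|_p.
$$

The constant $\Gamma_N'$ does not depend on $J$. It is bounded in $N$ when $\alpha<\gamma'$, and is at most exponential in $N$ otherwise. ∎

## 4. The discrete cases and extremal examples

We now prove the lower bounds in Theorem 3.2, using one scalar decision per stage.

Let $\Omega=\{0,\dots,N-1\}$ and $\tau(\omega)=\omega$. Put $\xi_i=\chi_{\{\tau\ge i\}}$ for $i\ge0$, and let $\mathscr F_i$ be generated by $\xi_0,\dots,\xi_i$. Choose $\rho,\sigma\in(0,1)$ and $1=h_0\ge\dots\ge h_{N-1}>0$, and set $h_i=0$ for $i\ge N$. Define

$$
P(\tau\ge i)=(\rho\sigma)^ih_i,\qquad u_i=\rho^{-i}\xi_i,\qquad w_i=\sigma u_i-(1-\sigma^2)\sum_{l\ge1}\sigma^{l-1}u_{i+l}.
$$

Every scenario has positive probability. The coefficients defining $w$ are those of the Blaschke factor $(\sigma-z)/(1-\sigma z)$. On $\{\tau=j\}$, the vectors $u$ and $w$ vanish after stage $j$, and their other components do not depend on $N$.

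**Lemma 4.1.** Let $t=(\sigma-\rho)/(1-\rho\sigma)$, so that $\sigma=m_t(\rho)$.

i) We have $|w|\le|u|$ and $\langle w,u\rangle=t|u|^2+Q$, where
$$
Q=(1-\sigma^2)\sum_{l\ge1}\sigma^{l-1}\rho^l\sum_{i<l}u_i^2\ \ge0.
$$

ii) On $\{\tau=j\}$, $|w|/|u|\to1$ and $Q/|u|^2\to0$ as $j\to\infty$.

iii) We have $\mathbb E_iw_i=\theta_iu_i$, where
$$
\theta_i=(1-\sigma^2)\sum_{l\ge1}\sigma^{2l-1}\Big(1-\frac{h_{i+l}}{h_i}\Big).
$$
If $h_0=\dots=h_{N-1}=1$, then $\theta_i=\sigma^{2(N-i)-1}$.

*Proof.* Put $a_i=\sqrt{1-\sigma^2}\sum_{l\ge0}\sigma^lu_{i+l}$. Then

$$
a_i=\sqrt{1-\sigma^2}\,u_i+\sigma a_{i+1},\qquad w_i=\sigma u_i-\sqrt{1-\sigma^2}\,a_{i+1}.
$$

Hence $w_i^2+a_i^2=u_i^2+a_{i+1}^2$, and summation gives $|w|^2=|u|^2-a_0^2$. Moreover,

$$
\sum_iu_iu_{i+l}=\rho^l\Big(|u|^2-\sum_{i<l}u_i^2\Big),\qquad \sigma-\frac{(1-\sigma^2)\rho}{1-\rho\sigma}=t.
$$

This proves i).

On $\{\tau=j\}$ we have $|u|\ge\rho^{-j}$, so $a_0/|u|\le(j+1)\max\{\rho,\sigma\}^j\to0$. Dominated convergence in the series for $Q/|u|^2$ completes ii).

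Finally, iii) follows from $\mathbb E_iu_{i+l}=\sigma^l(h_{i+l}/h_i)u_i$ and $\sigma=(1-\sigma^2)\sum_{l\ge1}\sigma^{2l-1}$. ∎

*Proof of the lower bounds in Theorem 3.2.*

**Step 1: Two reductions.** Take $C_i=R$. Suppose that $(u,v)$ is admissible in every scenario and that $\mathbb E_i(v_i+b_i)=0$ for all $i$. Use Lemma 2.1 v) to choose $F(x,\omega)=M(\omega)x$ with $Mu=v$. Then $x(b)=u$ and $x(0)=0$, so

$$
\Lambda_N\ge\|u\|_p/\|b\|_p.\tag{4.1}
$$

Here $\Pi$ is the orthogonal projection onto $\mathcal N$, and the solution map is the linear operator $G_M=-(\Pi M|_{\mathcal N})^{-1}\Pi$. Its adjoint for $\mathbb E\langle\cdot,\cdot\rangle$ is $G_{M^\top}$, and $M^\top$ satisfies the same assumptions as $M$. Thus a lower bound obtained in this way also holds for the conjugate exponent, which has the same $\alpha$.

We may therefore assume $1\le p\le2$. Then

$$
\rho^{-p}\cdot\rho\sigma=\psi_t(\rho)^{-p}.\tag{4.2}
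$$

**Step 2: The case $\alpha>\gamma$.** Take $\sigma=m_\gamma(\rho)$ and $h_0=\dots=h_{N-1}=1$, and set

$$
v=\beta w,\qquad b_i=-\beta\theta_iu_i.\tag{4.3}
$$

By Lemma 4.1 and Lemma 2.1 iii), Step 1 applies. Write $\psi=\psi_\gamma(\rho)$, and note that $\psi\le1/\sigma$. By (4.2), $\|u_i\|_p=\psi^{-i}$. Therefore

$$
\|b\|_p\le\beta\psi^{-N}\sum_{j\ge1}\sigma^{2j-1}\psi^j\le\frac{\beta\psi^{-N}}{1-\sigma}.
$$

Since $\|u\|_p\ge1$, we get $\Lambda_N\ge(1-\sigma)\psi^N/\beta$. If $p>1$, choose $\rho$ to be the maximizer in Lemma 2.2 ii). If $p=1$, let $\rho\downarrow0$, so that $\sigma\to\gamma$ and $\psi\to1/\gamma$. In both cases $\Lambda_N\gtrsim r^N$.

**Step 3: The case $\alpha=\gamma$.** The map $F(x)=\mu x$ shows that $\Lambda_N\ge1/\mu$, so we may assume $N\ge8$. Take

$$
\delta=N^{-1/3},\qquad\rho=e^{-\delta},\qquad\sigma=m_\gamma(\rho),\qquad h_i=(1-i/N)^3\quad(i<N),
$$

and define $v,b$ by (4.3). We have $1-\rho\asymp1-\sigma\asymp\delta$ and $1-h_{i+l}/h_i\le3l/(N-i)$. Thus

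$$
0\le\theta_i\le\frac{3\sigma}{(1-\sigma^2)(N-i)},\qquad\text{and}\qquad |b|\lesssim\frac{|u|}{\delta(N-j)}\quad\text{on }\{\tau=j\}.
$$

On $\{\tau=j\}$ we have $|u|^2=\rho^{-2j}(1-\rho^{2j+2})/(1-\rho^2)$. Hence $|u|\lesssim\delta^{-1/2}\rho^{-j}$, and the reverse estimate holds when $j\ge N/4$.

Next, $P(\tau=j)=(\rho\sigma)^j(h_j-\rho\sigma h_{j+1})$. By (4.2), Lemma 2.2 iii) and $N\delta^3=1$, we have $(\rho\sigma)^j\asymp\rho^{pj}$ for $j<N$. Consequently,

$$
\delta h_j\ \lesssim\ \rho^{-pj}P(\tau=j)\ \lesssim\ h_j\Big(\delta+\frac1{N-j}\Big).
$$

Summing over $N/4\le j\le N/2$ gives $\mathbb E|u|^p\gtrsim\delta^{-p/2}\,\delta N$. On the other hand, with $l=N-j$,

$$
\mathbb E|b|^p\lesssim\delta^{-p/2}\sum_{l=1}^N\Big(\frac lN\Big)^3\Big(\delta+\frac1l\Big)(\delta l)^{-p}\lesssim\delta^{-p/2}(\delta N)^{1-p},
$$

because $p\le2$ and $\delta N\ge1$. Now (4.1) gives $\Lambda_N\gtrsim\delta N=N^{2/3}$.

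**Step 4: The case $\alpha<\gamma$.** Here $p>1$. Take $\sigma=\rho^{p-1}$ and $h_0=\dots=h_{N-1}=1$. Then

$$
0\le t=\frac{\rho^{p-1}-\rho}{1-\rho^p}\longrightarrow\frac{2-p}p=\alpha\qquad(\rho\uparrow1).
$$

Fix $\rho$ such that $t<\gamma$. By Lemma 4.1 i) and ii), on $\{\tau=j\}$ the vector $w/|u|$ differs by $o(1)$, as $j\to\infty$, from a unit vector in the span of $u,w$ whose inner product with $u/|u|$ is $t$. By Lemma 2.1 iv), we can choose $v$ on $\{\tau=j\}$, independently of $N$, so that $(u,v)$ is admissible and

$$
|\beta_tw-v|/|u|\longrightarrow d(t)\qquad(j\to\infty).
$$

Put $b=\beta_tw-v-\beta_t(\theta_iu_i)_i$, so that Step 1 applies. Since $\|u_i\|_p=1$, the last term has norm at most $|\beta_t|/(1-\sigma)$.

Each of the $N$ scenarios contributes between $1-\rho^p$ and $(1-\rho^2)^{-p/2}$ to $\mathbb E|u|^p$. It follows that $\|u\|_p\to\infty$ and $\|b\|_p/\|u\|_p\to d(t)$ as $N\to\infty$. Thus $\liminf_N\Lambda_N\ge1/d(t)$. Letting $\rho\uparrow1$ completes the proof of Theorem 3.2. ∎

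Above the upper critical exponent, even bounded data do not give a moment bound independent of $N$.

**Example 4.1.** Let $2/(1-\gamma)<p<\infty$. Take $\rho\in(\gamma,1)$, $\sigma=m_{-\gamma}(\rho)$ and $h_0=\dots=h_{N-1}=1$. As $\rho\uparrow1$, we have $\log(\rho\sigma)/\log\rho\to2/(1-\gamma)$. We can therefore fix $\rho$ with $\rho\sigma>\rho^p$.

Since $\sigma<\rho$, the quantity $Q$ in Lemma 4.1 is bounded by a constant $Q_0$ independent of $N$ and $\omega$. Put

$$
s=\min\Big\{1,\frac{Q_0}{(1-\gamma)|u|^2}\Big\},\qquad w'=su-(1-s)w.
$$

Then $|w'|\le|u|$ and $\langle w',u\rangle\ge\gamma|u|^2$. Since $|u|\ge1$, we also have $|w'+w|\le2Q_0/(1-\gamma)$. By Lemma 2.1 iii) and v), choose $M$ with $Mu=\beta w'$, and set

$$
F(x)=Mx-\beta(w'+w),\qquad C_i=[0,\rho^{-i}].
$$

Then $0$ is feasible, and $\|F(0)\|_\infty$ is bounded independently of $N$. Since $-\mathbb E_iF_i(u)=\beta\theta_iu_i\in N_{C_i}(u_i)$, the solution is $x^*=u$. Its $p$th moment satisfies

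$$
\mathbb E|x^*|^p\ge(\rho\sigma/\rho^p)^{N-1},
$$

and so grows exponentially. By Theorem 3.2 i), all its moments of order below $2/(1-\gamma)$ stay bounded.

The stagewise form of the constraints cannot simply be dropped.

**Example 4.2.** Let $N=2$, let $\mathscr F_0$ be trivial, and let $a$ be $\mathscr F_1$-measurable with $\mathbb Ea^2=1$. Take $F(x)=x-(2,0)$ and the coupled constraint $x_1=ax_0$. The $\mathcal L^2$ solution is the projection of $(2,0)$ onto the feasible set, namely $(1,a)$. It need not belong to $\mathcal L^p$ for any $p>2$.

## 5. Concluding remark

For strongly monotone Lipschitz problems with stagewise constraints, the $\mathcal L^2$ theory extends to every $\mathcal L^p$. The extension is uniform in the number of stages precisely when

$$
\frac2{1+\gamma}<p<\frac2{1-\gamma},
$$

and Theorem 3.2 gives the exact order of the loss at and beyond the endpoints.

Some questions remain. We have not identified the leading constants in parts ii) and iii) of Theorem 3.2. Condition (A1) is imposed scenario by scenario, which in general excludes control problems with a control in a Gaussian diffusion term. Finally, Theorem 3.3 treats methods that impose the constraints after taking conditional expectations. The same question for the constrained PHA, and for the prediction-correction ADMM of [21], requires further estimates on the multipliers.

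## Appendix A. Proof of Lemma 2.1

The case $u=0$ is trivial, so assume by homogeneity that $|u|=1$. Write $v=au+v^\perp$ with $v^\perp\perp u$.

i) In the general case, $a\ge\mu$ and $|v^\perp|\le\sqrt{L^2-\mu^2}$. The component of $\phi$ orthogonal to $u$ has norm at most $t|\phi|$, and the assertion follows. In the gradient case,

$$
\langle\phi,v\rangle\ge\tfrac{L+\mu}2\langle\phi,u\rangle-\tfrac{L-\mu}2|\phi|\ge d(t)|\phi|.
$$

ii) In both cases,

$$
2\langle u,v/\beta\rangle\ge\gamma\big(1+|v/\beta|^2\big).
$$

In the general case this follows from $a\ge\mu$ and $|v|\le L$. In the gradient case it is (2.3). Expanding the squares gives both inequalities.

iii) The general case is immediate. In the gradient case,

$$
(L+\mu)\langle\beta w,u\rangle\ge2\mu L\ge\mu L+|\beta w|^2,
$$

which is (2.3).

iv) Choose orthonormal coordinates in the plane of $u$ and $w$ such that $u=(1,0)$ and $w=(t,\sqrt{1-t^2})$. Let $\nu=(\sqrt{1-t^2},-t)$, a unit vector orthogonal to $w$. Take

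$$
v=\big(\mu,\sqrt{L^2-\mu^2}\big)\qquad\text{or}\qquad v=\tfrac{L+\mu}2u-\tfrac{L-\mu}2\nu
$$

in the general and the gradient case, respectively. Then $(u,v)$ is admissible and $\langle v,\nu\rangle=d(t)$. The number $\beta_t=\langle v,w\rangle$ depends only on $t,\mu,L$, and $v-\beta_tw=d(t)\nu$.

v) In the general case, take $M=aI+v^\perp u^\top-u(v^\perp)^\top$. Its skew part has norm $|v^\perp|$, so $\langle Mx,x\rangle=a|x|^2$ and $|Mx|\le|v||x|$.

In the gradient case, put $z=v-\frac{L+\mu}2u$ and choose a symmetric orthogonal matrix $H$ with $|z|Hu=z$. Then $M=\frac{L+\mu}2I+|z|H$ is symmetric, has spectrum in $[\mu,L]$, and maps $u$ to $v$. ∎
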